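\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tol}{\varepsilon}
\newcommand{\Cost}{\mathrm{Cost}}

\begin{document}
\title{Unbiased Nested Multilevel Monte Carlo for American Options}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{AMS Subject Classification:} 65C05, 60G40, 35R35, 91G60

We study the estimation of the continuous-time stopping value $U_0=\sup_\tau\E[\pi(\tau,X_\tau)]$, where $X$ is a uniformly elliptic diffusion in $\R^d$ known only through its coefficients. With a fixed number of exercise dates, antithetic multilevel Monte Carlo (MLMC) reaches root mean square error $\tol$ at cost of order $\tol^{-2}$ under a margin condition. These bounds diverge with the number of dates, and the rates known for continuous exercise are far worse. We construct an unbiased estimator of $U_0$ with finite variance and finite expected cost, which gives cost of order $\tol^{-2}$ in every dimension. The margin condition is replaced by a uniform form of smooth fit. This allows the exercise boundary to be located at each level from biased estimates that use only coarser levels. We prove that the condition holds, up to maturity, for American puts in uniformly elliptic stochastic volatility models with any number of factors. The result is therefore unconditional for these options, which include basket puts in the multidimensional Black--Scholes model. The constants depend on $d$, but the exponent does not, and no smaller exponent is valid in all dimensions.
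\end{abstract}

\section{Introduction}
The subject of this paper is nested multilevel Monte Carlo (MLMC) in the limit of infinitely many nested expectations. The quantity to be computed is $U_0=U(0,x_0)$, where
\begin{equation}\label{eq:problem}
\begin{aligned}
U(t,x)&=\sup_{t\le\tau\le T}\E[\pi(\tau,X_\tau)\mid X_t=x],\\
\mathrm dX_t&=\mu(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t .
\end{aligned}
\end{equation}
Here $X$ takes values in $\R^d$, $\tau$ ranges over stopping times and $\pi=\max\{P,0\}$ for a smooth function $P$. In finance, $U_0$ is the price of an American option with discounted payoff $\pi$. Allowing exercise at only $n$ dates gives a Bermudan option, whose price consists of $n$ nested expectations separated by maxima. We are interested in large $d$, and in diffusions for which no transition density or path sampler is supplied.

For two dates and exact samples, antithetic MLMC attains root mean square error $\tol$ at cost of order $\tol^{-2}$ \cite{BHR,GH}. The analysis uses a margin condition, which bounds the probability that continuation value and payoff are close. Haji-Ali and Spence \cite{HS} retain this cost for discretised diffusions with non-commutative noise, by nesting a biased MLMC estimate inside an antithetic one. They propose arbitrary depth as future work. For exact samples, every fixed depth is treated in \cite{MUSE,SW}, and more recently in \cite{SWB,SHK}. These results do not survive the limit $n\to\infty$. For example, the bounds on variance and cost in \cite{MUSE} are of order $10^{n^2}$. The expansion of Chen and Goldberg \cite{CG} has cost polynomial in $n$, but exponential in a power of $\tol^{-1}$. For \eqref{eq:problem} itself, Belomestny, Kaledin and Schoenmakers \cite{BKS} prove a cost of order $\tol^{-2d-14}$, up to logarithms. They call a problem semi-tractable if the exponent can be made $o(d)$, and they leave this open in continuous time.

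We show that, when the exercise boundary is regular, \eqref{eq:problem} can be solved without bias at cost of order $\tol^{-2}$. This is the rate of plain Monte Carlo for a European option with exact samples. We know of no earlier result giving this rate for continuous exercise in arbitrary dimension, even for the Black--Scholes basket put.

The levels of our estimator are distances $\delta$ to the exercise boundary. By smooth fit, the time value of the option at distance $\delta$ is of order $\delta^2$. Such a level has variance of order $\delta^4$, so we can afford a cost of $\delta^{-7/2}$ to decide whether a point belongs to it. The difficulty is a circularity. The decision appears to need the value to accuracy $\delta^2$, and this in turn needs the boundary to accuracy $\delta$. Smooth fit also removes the circularity. The square root of the time value is nearly affine, so it can be extrapolated from points at distance $D\delta$, with $D$ large. At those points an error of order $D\delta^2$ is harmless, and a biased estimate built from coarser levels is enough.

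Several ingredients have precedents. The local steps follow the walk on spheres \cite{Muller} and its extension to variable coefficients through Levi functions with positive kernels \cite{ENS}. Splitting and roulette go back to \cite{KH}. Splitting is used for exit times in \cite{GB} and for comparing stopping rules in \cite{DS}. Refining an inner estimate only near a threshold is the idea of adaptive nested simulation \cite{GH}, and the use of biased inner multilevel estimates comes from \cite{HS}. The square root of the time value is used to track the boundary in a one-dimensional finite difference scheme in \cite{KMC}.

The paper makes the following contributions:
\begin{enumerate}
\item Section \ref{sec:local} gives an exact local step for the diffusion and states the smooth fit condition which replaces the margin condition.
\item Section \ref{sec:branch} turns noisy tests for the level of a point into a branching estimator of $U$, and bounds its bias, variance and cost.
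\item Section \ref{sec:tests} builds the tests recursively from that estimator. This proves the main result, Theorem \ref{thm:main}.
\item Section \ref{sec:put} verifies the smooth fit condition for American puts and basket puts of finite maturity, which gives the unconditional Theorem \ref{thm:put}.
\end{enumerate}
Our results concern the dependence on $\tol$ for each fixed problem. We do not claim that the constants are polynomial in $d$, and our hypotheses are stronger than those of \cite{BKS,CG}.

\section{Exact Local Sampling}\label{sec:local}
Rescale time so that $T=1$. The following condition is in force throughout.
\begin{assumption}\label{as:data}
The coefficients $\mu,\sigma$ are of class $C^2$ and $P:[0,1]\times\R^d\to\R$ is of class $C^3$. These functions and their derivatives up to those orders are bounded. The matrix $a=\sigma\sigma^\top$ is uniformly positive definite.
\end{assumption}
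Cost always means expected cost. We charge one unit for an elementary operation on real numbers, for a uniform or Gaussian sample, and for an evaluation of $\mu$, $\sigma$, $P$ or one of their first two derivatives. The letters $C,c$ denote positive constants that depend only on the problem. They do not depend on points, on levels, or on the parameters $J,D,A,M$ introduced later.

For $y=(t,x)\in[0,1)\times\R^d$, write $\theta=1-t$ and
\[
Q_h(y)=\{(s,z):s\ge0,\ |s-t|\le h^2,\ |z-x|\le h\},\qquad Q_h^+(y)=Q_h(y)\cap\{s\ge t\}.
\]
Let $\A=\partial_t+\frac12a:\nabla^2+\mu\cdot\nabla$ and $f=\A P$. We work with the two functions
\[
u=U-P,\qquad w=U-\pi .
\]
Put $P^-=\max\{-P,0\}$. Since $\pi$ is Lipschitz,
\begin{equation}\label{eq:w}
u=w+P^-,\qquad 0\le w\le\min\{u,C\sqrt\theta\}.
\end{equation}
Nothing is lost by waiting until maturity instead of stopping where $P\le0$. Hence It\^o's formula gives
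\begin{equation}\label{eq:u}
u(t,x)=\sup_{t\le\tau\le1}\E\Big[\int_t^\tau f(s,X_s)\,\mathrm ds+\one_{\tau=1}P^-(1,X_1)\Bigm|X_t=x\Big].
\end{equation}
We use the following classical facts \cite{Friedman,Krylov}. An optimal stopping time exists. The function $u$ is bounded and continuous. On $\{t<1\}$ it lies locally in the parabolic Sobolev space $W^{1,2}_m$ for every $m<\infty$, and $\A u=-f\one_{u>0}$ almost everywhere. On $\{u>0,\ t<1\}$, the function $U$ is of class $C^{1,2}$ and $\A U=0$.

The first lemma is a mean value formula of the type developed in \cite{ENS}. We prove the version that we need.
\begin{lemma}\label{lem:step}
There are $h_1,c_1>0$ with the following property. For every $y$ and $0<h\le h_1$ with $h^2<\theta$, one can sample a pair $(Y,R)\in Q_h^+(y)\times\R$ at cost at most $C$ such that
\begin{equation}\label{eq:mv}
\E[v(Y)]=v(y)+\int\A v\,\mathrm d\Gamma\qquad\text{for all }v\in C^{1,2}(Q_h^+(y)),
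\end{equation}
where $\Gamma$ is a positive measure on $Q_h^+(y)$ of mass $c_1h^2$. Moreover,
\[
\E[R]=\E[\pi(Y)]-\pi(y),\qquad |R|\le C\min\{h,\ h^2+u(y)+u(Y)\}.
\]
\end{lemma}
\begin{proof}
Let $BB^\top=a(x)$ and $\tilde h=h/\max\{1,\sup\|a\|^{1/2}\}$. The map $(s,z)\mapsto(t+\tilde h^2s,x+\tilde hBz)$ sends $\{0\le s\le1,|z|\le1\}$ into $Q_h^+(y)$. In these coordinates the adjoint of $\tilde h^2\A$ has the form
\[
\A^*=-\partial_s+\tfrac12\tilde a:\nabla^2+b_1\cdot\nabla+b_0 .
\]
For small $h_1$ we have $\|\tilde a(z)-I\|\le|z|/2$ and $|b_0|,|b_1|\le1$. On $\{0<s<s_0,|z|<1\}$, with $s_0\le1$ to be chosen, define
\[
\varphi=\frac{|z|^2}{2(1-|z|)},\qquad G=(2\pi s)^{-d/2}e^{-\varphi/s},\qquad\chi=1-\sqrt{s/s_0}.
\]
Then $k:=\A^*(\chi G)=G\,(-\chi'+\chi H)$, where
\[
H=\frac{\frac12\nabla\varphi^\top\tilde a\nabla\varphi-\varphi}{s^2}+\frac{d-\tilde a:\nabla^2\varphi-2b_1\cdot\nabla\varphi}{2s}+b_0 .
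\]
In terms of $\xi=|z|/(1-|z|)$ we have $\varphi=\xi^2/(2+2\xi)$ and $|\nabla\varphi|=\xi(1+\xi/2)$. The radial and tangential eigenvalues of $\nabla^2\varphi$ are $(1+\xi)^3$ and $(1+\xi)(1+\xi/2)$. The first numerator in $H$ is therefore at least $\varphi\,((1+\xi/2)^3-1)\ge3\xi^3/8$, and at most $C(\xi^3+\xi^4)$. The second has modulus at most $C(\xi+\xi^3)$. Put $\xi=\sqrt s\,\zeta$. For $s$ below a fixed constant we obtain
\[
-C\le\zeta^3/4-C\zeta-1\le\sqrt s\,H\le C(1+\zeta^4).
\]
Since $-\chi'=(4s_0s)^{-1/2}$, we can fix $s_0$ so that $k\ge0$. Also $\varphi/s\ge\min\{\zeta,\zeta^2\}/4$ and $\varphi\ge|z|^2/2$, so
\begin{equation}\label{eq:env}
0\le k\le Cs^{-1/2}s^{-d/2}e^{-|z|^2/4s}.
\end{equation}

The function $\chi G$ vanishes at $s=s_0$, vanishes with its derivatives at $|z|=1$, and tends to the point mass at $z=0$ as $s\to0$. Integration by parts gives
\[
\int kv=v(y)+\int\chi G\,\tilde h^2\A v .
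\]
Taking $v=1$ shows that $k$ is a probability density. By \eqref{eq:env} it can be sampled by rejection at bounded cost. The image $Y$ of the sample satisfies \eqref{eq:mv}, with $\Gamma$ the image of $\tilde h^2\chi G\,\mathrm ds\,\mathrm dz$.

Next draw $s$ uniformly from $(0,s_0)$ and $z\sim\mathcal N(0,sI)$. Since $\chi G$ is at most the density of $\mathcal N(0,sI)$, importance sampling gives an unbiased estimate $\hat f$ of $\int f\,\mathrm d\Gamma=\E[P(Y)]-P(y)$ with $|\hat f|\le Ch^2$. Set $R=\hat f+P^-(Y)-P^-(y)$. The claims on $R$ follow because $\pi=P+P^-$, the function $P^-$ is Lipschitz, and $0\le P^-\le u$.
\end{proof}

\subsection{Smooth Fit and Levels}
Near a regular point of the exercise boundary $\partial\{u>0\}$, the function $u$ is asymptotic to a multiple of the squared distance from $\{u=0\}$. We ask for this behaviour uniformly, with no rate of convergence.
\begin{assumption}\label{as:fit}
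There are $0<\lambda\le1\le\Lambda$ such that, for all $\eta,\kappa\in(0,1)$, the following holds for some $c(\eta,\kappa)\in(0,1/2]$. If $0<h\le c(\eta,\kappa)\theta^{1/2+\eta}$ and $u(y)\le h^2$, then there is an affine function $L$ on $\R^d$ with $\lambda\le|\nabla L|\le\Lambda$ and
\[
\big|\sqrt{u(s,z)}-\max\{L(z),0\}\big|\le\kappa h\qquad\text{for all }(s,z)\in Q_h(y).
\]
\end{assumption}
The factor $\theta^\eta$ leaves room for the singular motion of the boundary at maturity. The algorithm uses the constants in Assumption \ref{as:fit}, but has no access to $L$.

Fix $p=7d+20$ and $\eta=1/(24p+108)$. For a constant $c_0\le1/2$ chosen in the next lemma, define
\[
\bar\rho(t)=c_0\theta^{1/2+\eta},\qquad\rho(y)=\min\{\sqrt{u(y)},\bar\rho(t)\},\qquad\delta_\ell=2^{-\ell}\quad(\ell\ge0).
\]
Call a pair $(y,\ell)$ \emph{admissible} if $\delta_\ell<2\bar\rho(t)$, and \emph{consistent} if $\delta_\ell/2<\rho(y)<2\delta_\ell$. Consistent pairs are admissible. The algorithm can check admissibility, but not consistency. A \emph{step} from $(y,\ell)$ is a sample $(Y,R)$ from Lemma \ref{lem:step} with $h=\delta_\ell/(20\Lambda)$. We write $Y=(t',x')$.

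\begin{lemma}\label{lem:drift}
Under Assumption \ref{as:fit}, there are $c_0$ and $c_2\in(0,1]$ such that the following holds. A step from an admissible pair is well defined and satisfies $1-t'\ge0.9\,\theta$ and $\bar\rho(t')\ge0.9\,\bar\rho(t)$. A step from a consistent pair also satisfies
\begin{gather}
\rho(y)/2\le\rho(Y)\le2\rho(y),\qquad w(y)=\E[R+w(Y)],\label{eq:onestep}\\
\E[\rho(Y)^{1/4}]\le\rho(y)^{1/4}\begin{cases}1-c_2&\text{if }\sqrt{u(y)}\le\bar\rho(t),\\1-c_2\theta^{2\eta}&\text{otherwise.}\end{cases}\label{eq:drift}
\end{gather}
\end{lemma}
\begin{proof}
Take $\kappa\le0.1$ and $c_0\le\min\{h_1,c(\eta,\kappa)\}$, both to be reduced below. For an admissible pair $h\le\bar\rho(t)/10$, which gives the first claim. Now let the pair be consistent and write $\rho=\rho(y)$. Then $\rho/(40\Lambda)\le h\le\rho/(10\Lambda)$.

Suppose first that $\rho=\sqrt{u(y)}$. Let $L$ be given by Assumption \ref{as:fit} at $y$ with radius $\rho$. On $Q_h^+(y)$ we have $0.8\rho\le L\le1.2\rho$ and $0.7\rho\le\sqrt u\le1.3\rho$. If $c_0$ is small, then on the same set
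\[
\A(L^{1/4})=-\tfrac3{32}L^{-7/4}\nabla L^\top a\nabla L+\tfrac14L^{-3/4}\mu\cdot\nabla L\le-c\rho^{-7/4}.
\]
By \eqref{eq:mv}, $\E[L(x')^{1/4}]\le L(x)^{1/4}-c'\rho^{1/4}$, where $c'>0$ does not depend on $\kappa$ or $c_0$. Hence $\E[\rho(Y)^{1/4}]\le(1+2\kappa-c')\rho^{1/4}$. We fix $\kappa\le c'/4$, and then fix $c_0$.

Suppose next that $\sqrt{u(y)}>\bar\rho(t)=\rho$. If some $y'\in Q_h^+(y)$ had $\sqrt{u(y')}\le\rho/2$, then Assumption \ref{as:fit} at $y'$ with radius $\rho/2$ would give $\sqrt{u(y)}\le(0.6+\kappa)\rho$, which is false. Thus $\sqrt u>\rho/2$ on $Q_h^+(y)$. Furthermore,
\[
\rho(Y)^{1/4}\le\bar\rho(t')^{1/4}\le\rho^{1/4}\Big(1-\frac{t'-t}{8\theta}\Big),
\]
and \eqref{eq:mv} gives $\E[t'-t]=c_1h^2\ge c\theta^{1+2\eta}$. This completes \eqref{eq:drift}.

In both cases the bounds on $\rho(Y)$ follow, and $u>0$ on $Q_h^+(y)$. So $\E[U(Y)]=U(y)$ by \eqref{eq:mv}, which is the identity in \eqref{eq:onestep}.
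\end{proof}

\section{Antithetic Multilevel Branching}\label{sec:branch}
Assumption \ref{as:fit} is in force in this section and the next. To iterate \eqref{eq:onestep}, we must find a consistent level for each new point. We can only do so by simulation, with some probability of error.

\subsection{Antithetic Level Weights}
A \emph{test} of level $\ell$ is a randomised procedure which returns $T_\ell(y)\in\{0,1\}$ at any point $y$, and for which $p_\ell(y)=\Prob[T_\ell(y)=1]$ satisfies
\begin{equation}\label{eq:test}
p_\ell(y)\ge3/4\ \text{ if }\rho(y)\le\delta_\ell,\qquad p_\ell(y)\le1/4\ \text{ if }\rho(y)\ge2\delta_\ell .
\end{equation}
We always take $T_\ell(y)=1$ when $\delta_\ell\ge\bar\rho(t)$. Otherwise the following \emph{direct test} is available.
\begin{lemma}\label{lem:direct}
If $\delta_\ell<\bar\rho(t)$, then \eqref{eq:test} can be achieved at $y$ with cost at most $C(\theta/\delta_\ell^2)^p\,\theta^{-2/3}$.
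\end{lemma}
This follows from Lemma \ref{lem:coarse} in the appendix. The direct test suffers from the dimension through $p$. We use it only when $\delta_\ell$ is comparable to $\bar\rho(t)$, in which case $\theta/\delta_\ell^2$ is of order $\theta^{-2\eta}$.

Suppose that tests of all levels have been fixed. Let $F:[0,1]\to[0,1]$ be a piecewise polynomial of class $C^2$, equal to $0$ on $[0,1/4]$ and to $1$ on $[3/4,1]$. Define the level weights
\[
\phi_\ell(y)=F(p_\ell(y))-F(p_{\ell+1}(y)).
\]
\begin{lemma}\label{lem:weights}
The weights are non-negative, $\sum_\ell\phi_\ell(y)=\one_{u(y)>0}$, and $\phi_\ell(y)=0$ unless $(y,\ell)$ is consistent. For $0<\xi\le1$, there is an unbiased estimate $\hat\phi_\ell(y)$ of $\phi_\ell(y)$ with standard deviation at most $\xi$. In expectation it uses at most $C\xi^{-2}$ operations and calls of $T_\ell(y)$ and $T_{\ell+1}(y)$.
\end{lemma}
\begin{proof}
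By \eqref{eq:test}, $F(p_\ell)=1$ where $\rho\le\delta_\ell$ and $F(p_\ell)=0$ where $\rho\ge2\delta_\ell$. This gives the first three claims.

To estimate $F(p_\ell)$ we use the randomised antithetic estimator of \cite{BG,RG}. Let $\Delta_0=F(T_\ell)$. For $n\ge1$, let $\bar T^0,\bar T^1$ be independent averages of $2^{n-1}$ tests, and put
\[
\Delta_n=F\big(\tfrac12(\bar T^0+\bar T^1)\big)-\tfrac12\big(F(\bar T^0)+F(\bar T^1)\big).
\]
Then $\sum_n\E[\Delta_n]=F(p_\ell)$ and $\E[\Delta_n^2]\le C\E|\bar T^0-\bar T^1|^4\le C4^{-n}$. Draw $n$ with probability $q_n\propto2^{-3n/2}$ and return $\Delta_n/q_n$. The result is unbiased, with bounded variance and a bounded expected number of tests. Do the same for $F(p_{\ell+1})$, and average $\lceil C\xi^{-2}\rceil$ copies of the difference.
\end{proof}
The estimates $\hat\phi_\ell$ can be negative. Wrong levels are therefore visited, but their contributions cancel exactly in expectation.

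\subsection{The Branching Estimator}
Call an admissible pair $(y,\ell)$ \emph{fine} if $\delta_\ell\le\bar\rho(t)/50$, and \emph{coarse} otherwise. Define
\[
(\Sigma,\omega)=\begin{cases}(\delta_\ell^2,\ 1)&\text{for fine pairs},\\(\sqrt\theta,\ \theta^{2\eta})&\text{for coarse pairs},\end{cases}
\qquad\nu(y,\ell)=\frac{\Sigma^2}{\omega\,\delta_\ell^{1/4}}.
\]
Here $\Sigma$ bounds the order of $w$ at a consistent pair, and $\nu$ plays the role of the number of samples on a level of standard MLMC. For fine pairs, $\nu=\delta_\ell^{15/4}$.

Fix a truncation level $J\in\mathbb N\cup\{\infty\}$, with $\delta_\infty=0$. Fine pairs with $\ell\ge J$ are \emph{dropped}, and all other admissible pairs are \emph{retained}. For a retained pair, $Z_J(y,\ell)$ is sampled as follows, with fresh randomness in every draw.
\begin{enumerate}
\item Take a step $(Y,R)$ from $(y,\ell)$. If $\delta_\ell\le\bar\rho(t)/10$, clip $R$ to $[-C_R\delta_\ell^2,C_R\delta_\ell^2]$.
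\item For each $k$ such that $|k-\ell|\le2$ and $(Y,k)$ is retained, draw $\hat\phi_k=\hat\phi_k(Y)$ with $\xi=c_2\,\omega(y,\ell)/100$. Then draw a Poisson variable $N_k$ with mean $|\hat\phi_k|\,\nu(Y,k)/\nu(y,\ell)$.
\item Using conditionally independent recursive calls, return
\begin{equation}\label{eq:Z}
Z_J(y,\ell)=R+\sum_k\operatorname{sign}(\hat\phi_k)\frac{\nu(y,\ell)}{\nu(Y,k)}\sum_{n=1}^{N_k}Z_J^{(n)}(Y,k).
\end{equation}
\end{enumerate}
If the pair is consistent and $\delta_\ell\le\bar\rho(t)/10$, then $u(y),u(Y)\le16\delta_\ell^2$ by Lemma \ref{lem:drift}. By Lemma \ref{lem:step}, we can thus fix $C_R$ so that clipping never alters $R$ at a consistent pair. Note that $Z_J$ calls a test of level $k>J$ only at points where $\delta_k>\bar\rho/100$.

\begin{proposition}\label{prop:Z}
Suppose that the direct test is used whenever $\bar\rho/400\le\delta_k<\bar\rho$. Suppose also that each test of level $k$ called by $Z_J$ costs at most $M\delta_k^{-7/2}$, where $M\ge1$. Then every retained pair satisfies
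\[
\E[Z_J(y,\ell)^2]\le C\,\nu(y,\ell)\,\delta_\ell^{1/4},\qquad\Cost(Z_J(y,\ell))\le CM\delta_\ell^{1/4}/\nu(y,\ell).
\]
For fine pairs these bounds are $C\delta_\ell^4$ and $CM\delta_\ell^{-7/2}$. If the pair is consistent, then
\[
0\le w(y)-\E[Z_J(y,\ell)]\le4\delta_J^2 .
\]
The constant $C$ does not depend on $J$, on $M$ or on the choice of tests.
\end{proposition}
\begin{proof}
Write $\delta=\delta_\ell$. Sums over $k$ range over the levels in step 2. For a function $v\ge0$ on retained pairs, let
\[
\K v(y,\ell)=\E\Big[\sum_k|\hat\phi_k|\,v(Y,k)\Big].
\]

\emph{A Lyapunov function.} Let $\Psi=\rho(y)^{1/4}$ on consistent pairs and $\Psi=4\delta^{1/4}$ on the others. We have $\E[|\hat\phi_k|\mid Y]\le\phi_k(Y)+\xi$. Also, $\phi_k(Y)>0$ only if $(Y,k)$ is consistent, and then $\rho(Y)<8\delta$. Therefore
\[
\K\Psi(y,\ell)\le\E\big[\min\{\rho(Y),8\delta\}^{1/4}\big]+30\,\xi\delta^{1/4}.
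\]
At an inconsistent pair the right side is at most $3\delta^{1/4}$. At a consistent pair we apply \eqref{eq:drift}, noting that $\rho^{1/4}\ge0.8\,\delta^{1/4}$ and that fine consistent pairs fall under its first case. In either event $\K\Psi\le\Psi-\frac12c_2\omega\delta^{1/4}$. Summation gives
\begin{equation}\label{eq:green}
\sum_{n\ge0}\K^n(\omega\delta^{1/4})\le C\delta^{1/4}.
\end{equation}

\emph{Cost.} Let $\gamma(y,\ell)$ be the cost of one call, excluding its recursive calls. Work proportional to $N_k$ is charged to those calls. At a fine pair $\gamma\le CM\delta^{-7/2}$. At a coarse pair every test has $\delta_k\ge\delta/8>\bar\rho(t')/400$, so it is direct or trivial. Hence $\gamma\le C\omega^{-2}\theta^{-2/3-2p\eta}$, and
\[
\frac{\nu\gamma}{\omega\delta^{1/4}}\le C\theta^{1/3-(2p+8)\eta}\delta^{-1/2}\le C\theta^{1/12-(2p+9)\eta}=C .
\]
So $\nu\gamma\le CM\omega\delta^{1/4}$ in both cases. By the choice of the Poisson means, the calls at recursion depth $n$ have total cost $\nu^{-1}\K^n(\nu\gamma)$. The cost bound now follows from \eqref{eq:green}. In particular, the recursion terminates almost surely.

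\emph{A candidate for the mean.} From a consistent pair, run the Markov chain $(Y_n,\ell_n)$ which takes a step and then chooses the level $k$ with probability $\phi_k(Y)$. By Lemmas \ref{lem:drift} and \ref{lem:weights}, the chain is well defined, stays consistent, and changes level by at most $2$ per step. Let $N$ be the first time at which its pair is dropped. For retained consistent pairs put
\[
e(y,\ell)=\E[w(Y_N)\one_{N<\infty}],\qquad m(y,\ell)=w(y)-e(y,\ell).
\]
By \eqref{eq:w}, $0\le e\le\min\{4\delta_J^2,C\sqrt\theta\}$. Conditioning on the first step and using \eqref{eq:onestep} gives
\begin{equation}\label{eq:m}
m(y,\ell)=\E\Big[R+\sum_k\phi_k(Y)\,m(Y,k)\Big].
\end{equation}
The right side involves only consistent pairs. We use it to define $m$ at retained inconsistent pairs.

It follows from \eqref{eq:m} that $|m|\le C\sqrt\theta$ at every retained pair. Suppose that $\delta\le\bar\rho(t)/10$. Then $\phi_k(Y)>0$ implies $\rho(Y)<8\delta<\bar\rho(t')$, so that $w(Y)\le64\delta^2$. Thus $|m|\le C(\delta^2+\delta_J^2)$ at such pairs. A retained fine pair has $\delta_J<\delta$, and each of its successors $(Y,k)$ has $\delta_k\le4\delta\le\bar\rho(t')/10$. We conclude that, from every retained pair,
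\begin{equation}\label{eq:size}
|R|+\sum_k|m(Y,k)|\le C\,\Sigma(y,\ell).
\end{equation}

\emph{Second moment.} Let $Z^{[n]}$ be obtained from $Z_J$ by replacing each call at recursion depth $n$ with the value of $m$. Let $S_n=\E[(Z^{[n]})^2]$. By \eqref{eq:m} and \eqref{eq:size}, $S_0=m^2\le C\Sigma^2$. Assume that $Z^{[n]}$ has mean $m$ and that $S_n$ is finite. Given $Y$, $R$ and the $\hat\phi_k$, the inner sums in \eqref{eq:Z} are independent compound Poisson variables. Hence $Z^{[n+1]}$ has conditional mean and variance
\[
R+\sum_k\hat\phi_k\,m(Y,k)\qquad\text{and}\qquad\sum_k|\hat\phi_k|\frac{\nu(y,\ell)}{\nu(Y,k)}S_n(Y,k).
\]
Since $\Sigma^2/\nu=\omega\delta^{1/4}$, the bound \eqref{eq:size} gives
\[
S_{n+1}/\nu\le C\omega\delta^{1/4}+\K(S_n/\nu).
\]
By induction, \eqref{eq:green} and \eqref{eq:m}, we get $S_n\le C\nu\delta^{1/4}$ and $\E[Z^{[n]}]=m$ for all $n$. Almost surely, $Z^{[n]}=Z_J$ for large $n$. Fatou's lemma bounds $\E[Z_J^2]$, and uniform integrability gives $\E[Z_J]=m$. The bias bound is the bound on $e$.
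\end{proof}

\section{Nested Construction of the Tests}\label{sec:tests}
It remains to supply the tests required by Proposition \ref{prop:Z}. The test of level $j$ is built from the biased estimator $Z_{j-1}$.

\begin{proposition}\label{prop:tests}
There are $M\ge1$ and tests of all levels such that $\Cost(T_j(y))\le M\delta_j^{-7/2}$ for all $j$ and $y$, and such that the direct test is used whenever $\bar\rho/400\le\delta_j<\bar\rho$.
\end{proposition}
\begin{proof}
Fix a power of two $b\le\lambda/(20\sqrt d)$. Let $D$ be a power of two with $bD\ge1600$, to be chosen at the end. Then choose
\[
A\ge400\Lambda D\qquad\text{such that}\qquad2Dc_0/A\le c(\eta,1/(100D)).
\]
Use the direct test whenever $\bar\rho/A\le\delta_j<\bar\rho$. It costs at most $CA^{2p}\theta^{-2/3-2p\eta}\le CA^{2p}\delta_j^{-2}$. Take $M$ large enough to cover this case and the case $\delta_j\ge\bar\rho$.

We define the remaining tests by induction on $j$. Level $0$ is trivial. Assume that all levels below $j$ have been treated. The estimator $Z_{j-1}$ calls only tests which are already defined. For the purpose of its analysis, complete the family by the ideal tests $\one_{\rho\le\delta_k}$, which are never called. Proposition \ref{prop:Z} then applies with $J=j-1$.

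Let $\delta=\delta_j<\bar\rho(t)/A$, let $h=D\delta$, and let $I=\{k:bh/2\le\delta_k\le8\Lambda h\}$. The set $I$ has at most $C$ elements. At time $t$, every pair with level in $I$ is fine and retained. The test $T_j(y)$ has three stages.
\begin{enumerate}
\item Run $T_i(y)$ seventeen times, where $\delta_i=bh$. If the majority is $0$, return $0$.
\item Consider the $4d$ points $y_{v,n}=(t,x+nhv)$, where $n\in\{1,2\}$ and $v$ is a signed coordinate vector. At each such point $y'$, let $\hat u(y')$ be the average of $\lceil C_1D^2\rceil$ independent copies of
\begin{equation}\label{eq:probe}
P^-(y')+\sum_{k\in I}\hat\phi_k(y')\,Z_{j-1}(y',k).
\end{equation}
The factors here are independent, and $\xi=1$. Put $s_{v,n}=\sqrt{\max\{\hat u(y_{v,n}),0\}}$.
\item Choose $v$ to maximise $s_{v,1}$. Return $0$ if $s_{v,1}\ge10bh$ and $2s_{v,1}-s_{v,2}\ge3\delta/2$. Otherwise return $1$.
\end{enumerate}

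\emph{Correctness.} By Hoeffding's inequality, the majority in stage 1 is wrong with probability at most $1/8$ whenever \eqref{eq:test} prescribes an answer. This settles the case $\rho(y)\ge2bh$. Suppose now that $\rho(y)<2bh$, so that $\rho(y)=\sqrt{u(y)}$. Assumption \ref{as:fit} with radius $2h$ gives an affine function $L$ such that
\[
\big|\sqrt u-\max\{L,0\}\big|\le\delta/50\qquad\text{on }Q_{2h}(y).
\]
In particular, $\sqrt{u(y')}\le4\Lambda h<\bar\rho(t)$ at each of the $4d$ points.

By Proposition \ref{prop:Z}, the mean of \eqref{eq:probe} is at most $u(y')$. If $\sqrt{u(y')}\ge bh$, then $I$ contains every level consistent with $y'$, so the mean is at least $u(y')-16\delta^2$. Note that $16\delta^2\le bh\delta/100$. The variance of \eqref{eq:probe} is at most $Ch^4$. By Chebyshev's inequality, we can fix $C_1$ independently of $D$ so that, with probability at least $7/8$, all $4d$ averages are within $bh\delta/100$ of their means. On this event,
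\begin{equation}\label{eq:good}
\begin{aligned}
|s_{v,n}-L(x+nhv)|&\le\delta/25&&\text{if }\sqrt{u(y_{v,n})}\ge bh,\\
s_{v,n}&\le2bh&&\text{otherwise.}
\end{aligned}
\end{equation}

Work on this event, and suppose that $s_{v,1}\ge10bh$. Then $L(x+hv)\ge9bh$. Since $L(x)\le3bh$, we also have $L(x+2hv)\ge15bh$. The first line of \eqref{eq:good} thus applies at both points, and
\begin{equation}\label{eq:extrap}
|2s_{v,1}-s_{v,2}-L(x)|\le3\delta/25 .
\end{equation}
If $\rho(y)\le\delta$, then $L(x)\le1.02\,\delta$, so stage 3 returns $1$ by \eqref{eq:extrap}. Stage 1 is passed with probability at least $7/8$, and therefore $p_j(y)\ge3/4$. If $\rho(y)\ge2\delta$, then $L(x)\ge1.98\,\delta$. Some direction then has $L(x+hv)\ge\lambda h/\sqrt d\ge20bh$. The maximising direction has $s_{v,1}\ge10bh$ by \eqref{eq:good}, and stage 3 returns $0$ by \eqref{eq:extrap}. Therefore $p_j(y)\le1/8$.

\emph{Cost.} The cost bounds of Proposition \ref{prop:Z} hold whether or not a pair is consistent. So, at every point $y$,
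\[
\Cost(T_j(y))\le CD^2\cdot Mh^{-7/2}=CD^{-3/2}\cdot M\delta^{-7/2}.
\]
The constant $C$ does not depend on $j$, $D$, $A$ or $M$. Choosing $D$ with $CD^{-3/2}\le1$ closes the induction.
\end{proof}

We can now remove the truncation.
\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:data} and \ref{as:fit} hold, in any dimension $d$. There is an estimator $\widehat U_0$ of \eqref{eq:problem} such that, uniformly in $x_0$,
\[
\E[\widehat U_0]=U_0,\qquad\operatorname{Var}[\widehat U_0]\le C,\qquad\Cost(\widehat U_0)\le C .
\]
An average of independent copies thus has root mean square error at most $\tol\in(0,1)$ at cost at most $C\tol^{-2}$.
\end{theorem}
\begin{proof}
Use the tests of Proposition \ref{prop:tests}, and take $J=\infty$ and $y_0=(0,x_0)$. At time $0$ there are finitely many coarse levels. So Proposition \ref{prop:Z} gives $\E[Z_\infty(y_0,\ell)^2]\le C\delta_\ell^4$ and $\Cost(Z_\infty(y_0,\ell))\le C\delta_\ell^{-7/2}$ for all admissible $\ell$, where $M$ is now absorbed in $C$. Draw an admissible level with probability $q_\ell\propto\delta_\ell^{15/4}$. With independent factors and $\xi=1$, set
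\[
\widehat U_0=\pi(y_0)+q_\ell^{-1}\,\hat\phi_\ell(y_0)\,Z_\infty(y_0,\ell).
\]
Both the variance and the cost are at most $C\sum_\ell\delta_\ell^{1/4}$. The mean is
\[
\pi(y_0)+\sum_\ell\phi_\ell(y_0)w(y_0)=\pi(y_0)+\one_{u(y_0)>0}\,w(y_0),
\]
which equals $U_0$ by \eqref{eq:w}.
\end{proof}

\begin{remark}
No exponent below $2$ is valid in all dimensions under these assumptions. Take $X=W$, $x_0=0$ and $P=1+(d+1)t+\psi(x)$, where $\psi$ and its partial derivatives up to order three are bounded by $1$. Then $f\ge1$ and $u\ge\theta$, so Assumption \ref{as:fit} holds vacuously, and $U_0=d+2+\E[\psi(W_1)]$. By Bakhvalov's lower bound for randomised integration \cite{Novak}, root mean square error $\tol$ over this class requires at least $c\,\tol^{-2d/(d+6)}$ evaluations.
\end{remark}

\section{Application to American Put Options}\label{sec:put}
\subsection{Problem Setup}
Let $\mu,\sigma$ satisfy Assumption \ref{as:data}. Suppose that they do not depend on $x_1$, and that $\mu_1=-a_{11}/2$. Then $S=e^{X^1}$ is a martingale whose volatility is an arbitrary function of the factors $X^2,\dots,X^d$, subject to Assumption \ref{as:data}. It represents the discounted value of an asset with dividends reinvested. The noise need not commute. For a strike $K>0$, an interest rate $r$ and a dividend yield $q$, the discounted payoff of a put is
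\begin{equation}\label{eq:put}
\pi(t,x)=\max\{K_t-\alpha_te^{x_1},0\},\qquad K_t=Ke^{-rt},\quad\alpha_t=e^{-qt},\quad0\le q<r .
\end{equation}
Take $P=K_t-\alpha_t\Phi(x_1)$. Here $\Phi$ is smooth, non-decreasing and eventually constant, and equals $e^{x_1}$ on the region $\mathcal R=\{x_1<\log K+2\}$. Then $\pi=\max\{P,0\}$ and Assumption \ref{as:data} holds.

This setting includes puts on a basket $\sum_{i=1}^n\beta_iS^i$ with $\beta_i>0$ and a common dividend yield. Suppose that the log-prices and any further factors satisfy the conditions on $\mu,\sigma$ in Assumption \ref{as:data}. Suppose also that their coefficients are unchanged when all prices are multiplied by the same number. Use the coordinates $x_1=\log\sum_i\beta_iS^i$ and $x_i=\log(S^i/S^1)$ for $2\le i\le n$. This change of variables and its inverse have bounded derivatives of every positive order, so the conditions above hold. The multidimensional Black--Scholes model with non-singular covariance is an example.

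\subsection{Results}
Regularity of such exercise boundaries away from maturity is well studied; see \cite{CPS,LS}, and \cite{JKO} for the Heston model. We need a statement that is uniform in space and up to maturity. The proof uses Caffarelli's blow-up method \cite{Caffarelli}, together with probabilistic derivative formulas of the kind used in \cite{DeAS}.

\begin{proposition}\label{prop:put}
The put \eqref{eq:put} satisfies Assumption \ref{as:fit}.
\end{proposition}
\begin{proof}
\emph{Step 1: monotonicity.} We show that, in $\mathcal R$,
\begin{equation}\label{eq:mono}
|\nabla u|\le C\,\partial_1u,\qquad\partial_tu\le(r-q)\,\partial_1u .
\end{equation}
The function $e^{rt}U(t,x-(r-q)te_1)$ is the price, from the initial state $x$, of the put with maturity $1-t$. It is therefore non-increasing in $t$. The same expression with $P$ in place of $U$ is constant in $t$. Since $u\ge0$, the second inequality follows.

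For the first, let $\tau$ be optimal at $(t,x)$. Put $B=\{\alpha_\tau S_\tau>K_\tau\}$ and $H=\alpha_t-\alpha_\tau+\one_B\alpha_\tau$. Use the same $\tau$ and $B$ from a nearby point $x'$. Optional stopping gives
\[
u(t,x')\ge\E[HS^{x'}_\tau]-\E[K_t-K_\tau+\one_BK_\tau],
\]
with equality at $x'=x$. Both sides are differentiable in $x'$, so $\nabla u=\E[HS_\tau\nabla X^1_\tau]$. Here $\nabla X$ is the derivative of the flow. As $\partial_1X^1=1$ and $u\ge0$,
\[
\partial_1u=\E[HS_\tau]\ge\E[K_t-K_\tau+\one_BK_\tau]\ge c\,(\E[\tau-t]+\Prob[B]).
\]
Let $\zeta$ be the first time at which $|X-x|^2+|\nabla X-I|^2=1$. It\^o's formula for this quantity, stopped at $\zeta\wedge\tau$, gives $\Prob[\zeta<\tau]\le C\E[\tau-t]$. On $\{\tau\le\zeta\}$ the variable $S_\tau|\nabla X_\tau|$ is bounded. On $\{\zeta<\tau\}$ its conditional mean at time $\zeta$ is bounded. Since $0\le H\le C(\tau-t+\one_B)$, we obtain $|\nabla u|\le C(\E[\tau-t]+\Prob[B])$. This proves \eqref{eq:mono}.

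\emph{Step 2: growth.} Fix $\eta\in(0,1)$ and an integer $m\ge2+1/\eta$. Constants may now depend on $\eta$. For $h\le\sqrt\theta/2$, let $V(h)=\sup_{Q_h^+(y)}u$. Let $v$ solve $\A v=0$ in $Q_h^+(y)$, with $v=u$ on the lateral and terminal boundary. Then $0\le v\le V(h)$ and $|u-v|\le Ch^2$.

Let $0<\gamma<1/4$. We use the Harnack and H\"older estimates of Krylov and Safonov \cite[Chapter VII]{Lieberman}. For some $\alpha>0$ and all $(s,z)\in Q_{h/2}^+(y)$, they give
\[
v(s+\gamma h^2,z)\le C_\gamma v(y),\qquad|v(s,z)-v(s+\gamma h^2,z)|\le C\gamma^\alpha V(h).
\]
For small $\gamma$ it follows that $V(h/2)\le2^{-m}V(h)+C(u(y)+h^2)$. Iteration yields
\begin{equation}\label{eq:growth}
V(h)\le C\big((h/\sqrt\theta)^m+u(y)+h^2\big).
\end{equation}
Because $u$ is bounded, the right side also bounds $u(t,\cdot)$ on balls about $x$ of any larger radius $h$. If $h\le\theta^{1/2+\eta}$, then $(h/\sqrt\theta)^m\le h^2$ by the choice of $m$.

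\emph{Step 3: blow-up.} Choose $\lambda\le1\le\Lambda$ so that $\lambda\le|z|\le\Lambda$ whenever $z^\top a(x)z\in[(r-q)K_1,rK]$ for some $x$. Suppose that Assumption \ref{as:fit} fails for $(\eta,\kappa)$. Then there are points $y_n=(t_n,x_n)$ and radii $h_n\le\theta_n^{1/2+\eta}/n$, with $u(y_n)\le h_n^2$, for which no suitable $L$ exists. Since $P^-\le u$, for large $n$ the ball of radius $1/2$ about $x_n$ lies in $\mathcal R$. In this region $-f=rK_t-q\alpha_te^{x_1}$. Using $P^-(y_n)\le h_n^2$ again, we may assume that
\[
a(x_n)\to a_\infty,\qquad-f(y_n)\to c_\infty\in[(r-q)K_1,rK].
\]

Let $t_n^-=\max\{t_n-h_n^2,0\}$. By \eqref{eq:u} and \eqref{eq:growth},
\[
u(t_n^-,x_n)\le\E[u(t_n,X_{t_n})\mid X_{t_n^-}=x_n]+Ch_n^2\le Ch_n^2 .
\]
Define $v_n(s,z)=h_n^{-2}u(t_n^-+h_n^2s,x_n+h_nz)$. Applying \eqref{eq:growth} at $(t_n^-,x_n)$ gives $v_n\le CR^2$ on $Q_R^+(0)$ for $1\le R\le n/2$. We now use the interior Sobolev estimates \cite[Chapter VII]{Lieberman}, which for a backward equation hold up to $s=0$. A subsequence of $v_n$ converges on $[0,\infty)\times\R^d$, locally uniformly together with its spatial gradient, and weakly in the local Sobolev spaces. By \eqref{eq:mono}, the limit $v\ge0$ satisfies
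\[
\partial_sv+\tfrac12a_\infty:\nabla^2v=c_\infty\one_{v>0},\qquad\partial_sv\le0,\qquad|\nabla v|\le C\partial_1v,\qquad\sup_{Q_R^+(0)}v\le CR^2\ \ (R\ge1).
\]
The equation holds on $\{v>0\}$ by convergence. It holds on $\{v=0\}$ because the derivatives of $v$ vanish almost everywhere there. Note that $v$ is non-decreasing along every direction in an open cone $\mathcal C$ about $e_1$.

\emph{Step 4: the limit is stationary.} For almost every $s_1>0$ we have $\frac12a_\infty:\nabla^2v(s_1,\cdot)\ge c_\infty$ wherever $v(s_1,\cdot)>0$. If this function had no zero, the maximum principle would make its supremum on every ball of radius $R$ at least $cR^2$. This is impossible, because it is bounded on $-\mathcal C$. By monotonicity, $v$ therefore vanishes on a set $[s_1,\infty)\times(z_1-\mathcal C)$.

The difference $g(s,z)=v(s,z)-v(s+1,z)$ is non-negative and vanishes on this set. It satisfies $\partial_sg+\frac12a_\infty:\nabla^2g\ge0$. Let $G(R)$ be its supremum on $Q_R^+(s_1,z_1)$. Brownian motion with covariance $a_\infty$, started in this cylinder, reaches $z_1-\mathcal C$ before leaving $Q_{2R}^+(s_1,z_1)$ with probability at least $c$. By scaling, $c>0$ does not depend on $R$. Hence $G(R)\le(1-c)G(2R)$.

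On the other hand, the rescaled Sobolev estimates give H\"older continuity in time with any exponent $\beta<1$. Thus $G(R)\le C_\beta R^{2-2\beta}$ for large $R$. Choosing $\beta$ with $2^{2-2\beta}(1-c)<1$ forces $G=0$. Since $v$ is monotone in $s$, and $s_1$ can be arbitrarily small, $v$ does not depend on $s$.

\emph{Step 5: the limit is one-dimensional.} If $v=0$, choose an affine $L$ with $|\nabla L|=1$ which is negative on $\{|z|\le2\}$. Otherwise $\Omega=\{v>0\}$ is the region above a Lipschitz graph. For $e\in\mathcal C$, the functions $\partial_ev$ are non-negative and $a_\infty$-harmonic in $\Omega$, and vanish continuously on $\partial\Omega$. The boundary Harnack principle \cite[Chapter 11]{CS} states that the ratio of two positive functions of this kind has supremum at most a constant times its infimum, on the part of $\Omega$ in any ball centred on $\partial\Omega$. The same then holds on all of $\Omega$. Subtracting the infimum of the ratio and applying the principle again shows that the ratio is constant.

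So $\nabla v$ has a fixed direction. The equation then gives $v=\max\{L,0\}^2$ for an affine $L$ with $\nabla L^\top a_\infty\nabla L=c_\infty$, and hence $\lambda\le|\nabla L|\le\Lambda$. In both cases $\sqrt{v_n}\to\max\{L,0\}$ uniformly on $Q_2^+(0)$. This set contains the image of $Q_{h_n}(y_n)$, which contradicts the choice of $y_n$ and $h_n$.
\end{proof}

Theorem \ref{thm:main} and Proposition \ref{prop:put} give the following result, whose hypotheses concern only the model.
\begin{theorem}\label{thm:put}
Consider the American put \eqref{eq:put} of finite maturity, on a single asset or a basket, in any of the models described above. For any number of assets and factors, its price has an unbiased estimator with finite variance and finite expected cost. Root mean square error $\tol$ is attained at cost of order $\tol^{-2}$.
\end{theorem}

\section{Conclusion}
We have shown that the order $\tol^{-2}$ cost of antithetic nested MLMC extends from a fixed number of exercise dates to continuous exercise, for uniformly elliptic diffusions with a regular exercise boundary. Neither the exercise dates nor the discretisation of the diffusion leave any bias. In particular, these problems are semi-tractable in the sense of \cite{BKS}. For puts and basket puts, the required regularity holds automatically.

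The constants are not of practical size, and we report no numerical experiments. Our bound for the direct test is at least exponential in $d$. Moreover, Proposition \ref{prop:put} is proved by compactness, so it shows that valid tuning constants exist without giving their values. Natural next steps are explicit constants with polynomial dependence on $d$, exercise boundaries with singular points, and degenerate models such as that of Heston.

\appendix
\section{Coarse Approximation Result}
This appendix constructs the direct test by dynamic programming on a lattice. The important feature is the power $\theta^{-2/3}$ in the cost, which does not depend on $d$. Only Assumption \ref{as:data} is needed.

\begin{lemma}\label{lem:coarse}
For every $y$ and every integer $N\ge1$, there is an estimate $\hat u$ with
\[
\E\big|\min\{\hat u,\theta\}-\min\{u(y),\theta\}\big|\le C\theta N^{-1/2},\qquad\Cost(\hat u)\le CN^{p/2}\theta^{-2/3}.
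\]
\end{lemma}
\begin{proof}
\emph{Discretisation.} Let $\bar X_k$ be the Euler--Maruyama chain from $y$, with step $\Delta t=\theta/N$ and transition kernel $\mathcal P$. Put $f_k=f(t+k\Delta t,\cdot)$ and $g=P^-(1,\cdot)$. Define
\[
\bar u_N=g,\qquad\bar u_k=\max\{0,\ \Delta t\,f_k+\mathcal P\bar u_{k+1}\}.
\]
Since $g\ge0$, rounding a stopping time up to the grid loses at most $C\Delta t$ in \eqref{eq:u}. The strong error of the chain over the horizon $\theta$ is at most $C\sqrt{\theta\Delta t}$. The functions $f$ and $g$ are Lipschitz, so $|u(y)-\bar u_0(x)|\le C\theta N^{-1/2}$.

Let $g_k=\mathcal P^{N-k}g\ge0$ and $v_k=\bar u_k-g_k$. Then
\begin{equation}\label{eq:dp}
v_N=0,\qquad v_k=\max\{-g_k,\ \Delta t\,f_k+\mathcal Pv_{k+1}\},\qquad|v_k|\le(N-k)\Delta t\sup|f|.
\end{equation}
Put $B=(1+\sup|f|)\theta$. Replacing $g_k$ by $\min\{g_k,B\}$ changes neither \eqref{eq:dp} nor $\min\{g_0+v_0,\theta\}$.

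\emph{The European part.} Start the chain from any point $z$ at time $k$. The variable $g(\bar X_N)$ is non-negative with mean $g_k=g_k(z)$. Its first absolute central moment is at most $2g_k$, and its fourth central moment is at most $C\theta^2$. By H\"older's inequality, its variance is at most $C(g_k\theta)^{2/3}$. Let $\hat g_k(z)$ be the minimum of $B$ and an average of $n=\lceil N^4\theta^{-2/3}\rceil$ samples. Then
\[
\E\big|\hat g_k(z)-\min\{g_k,B\}\big|\le C\theta^{2/3}n^{-1/2}\le C\theta N^{-2}.
\]
For $g_k\le2B$ this follows directly from the variance bound. For $g_k>2B$, the error is at most $B$, and it is zero unless the average deviates from $g_k$ by $g_k/2$. By Markov's inequality, that event has probability at most $C(g_k\theta)^{1/3}/(g_k\sqrt n)\le C\theta^{-1/3}n^{-1/2}$.

\emph{The lattice.} Take a lattice of spacing $\sqrt{\Delta t}\,N^{-2}$ in the cube of half-width $2N\sqrt\theta$ about $x$. It has at most $CN^{7d/2}$ points. Let $[z]$ be the lattice point nearest to $z$. Set $\hat v_N=0$ and proceed backwards in $k$. At each lattice point $z$, store the average $\hat q_k(z)$ of $\hat v_{k+1}$ over $N^4$ independent samples from $\mathcal P(z,\cdot)$. For any $z$, define
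\[
\hat v_k(z)=\max\{-\hat g_k(z),\ \Delta t\,f_k(z)+\hat q_k([z])\},
\]
with a fresh $\hat g_k$ at each evaluation. As in \eqref{eq:dp}, $|\hat v_k|\le B$.

Let $e_k(z)=\E|\hat v_k(z)-v_k(z)|\le2B$. By ellipticity and Pinsker's inequality, the Gaussian laws $\mathcal P(z,\cdot)$ and $\mathcal P(z',\cdot)$ differ in total variation by at most $C|z-z'|/\sqrt{\Delta t}$. So for $|z-x|\le N\sqrt\theta$, each of the errors due to $\hat g_k$, to sampling and to rounding is at most $C\theta N^{-2}$. This gives
\[
e_k(z)\le\mathcal Pe_{k+1}(z)+C\theta N^{-2}.
\]
The chain leaves this ball with probability at most $CN^{-2}$, so $e_0(x)\le C\theta/N$. The estimate $\hat u=\hat g_0(x)+\hat v_0(x)$ therefore has the stated error. Its cost is at most $CN\cdot N^{7d/2}\cdot N^4\cdot nN\le CN^{p/2}\theta^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:direct}]
Take $N=\lceil C(\theta/\delta_\ell^2)^2\rceil$, with $C$ so large that the mean error in Lemma \ref{lem:coarse} is at most $3\delta_\ell^2/8$. Return $1$ if $\hat u\le5\delta_\ell^2/2$, and $0$ otherwise. Since $\delta_\ell<\bar\rho(t)$, we have $4\delta_\ell^2\le\theta$. Also, $\rho\le\delta_\ell$ implies $u\le\delta_\ell^2$, and $\rho\ge2\delta_\ell$ implies $u\ge4\delta_\ell^2$. Markov's inequality now gives \eqref{eq:test}.
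\end{proof}
\end{document}
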